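# CAUSAL TRANSVERSALITY: IDENTIFYING FUNCTIONAL DAGS AND THEIR CAUSAL EFFECTS UNDER ARBITRARY HIDDEN CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability results for causal graphs of functional data assume that there are no hidden confounders. A recent nonlinear framework also requires signal and noise to share a spectral basis. We show that the opposite geometry yields a much stronger conclusion. Call a functional variable *transversal* if the range of its noise covariance meets the range of the square root of its signal covariance only at zero. For bounded Lipschitz mechanisms with additive Gaussian noise, we prove that the observational law of transversal variables determines the causal graph and **every interventional distribution**. Hidden confounders may have any dimension and distribution, and may interact with the observed causes. No external instrument, proxy, faithfulness or nonlinearity assumption is used. No weaker condition on the two covariances suffices. Transversality fails for every nonconstant signal in finite dimension, but holds almost surely for random functional mechanisms up to a sharp smoothness threshold. We also prove that a regression on transversal curves is Lipschitz exactly when it is causal, give a consistent estimator, and determine the minimax risk of average effects up to absolute constants.

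## 1 INTRODUCTION

In brain imaging and industrial monitoring, each observed variable is a curve. One wants to know which curves cause which, and what would happen if one of them were changed. Unrecorded characteristics of a subject usually influence several curves at once. They may also change how one curve responds to another.

Anonymous (2026) proposed Causal Partial Separability (CPS) for learning nonlinear functional directed acyclic graphs (DAGs). Under CPS, one basis splits the system into independent scalar additive noise models, and scalar identifiability applies to each block. The framework requires additive parent effects and excludes hidden confounders. It leaves causal effects in nonadditive models as future work.

A reduction to scalar blocks inherits the limits of scalar data, where a hidden cause can imitate a causal effect exactly. We show that curves escape these limits for a reason that has no finite-dimensional counterpart.

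Write a curve as $X=S+E$. The signal $S$ collects all its causes, observed or hidden, and has covariance $\Sigma$. The private Gaussian noise $E$ has covariance $C$. The covariance of any quantity with $S$ lies in $\operatorname{ran}\Sigma^{1/2}$. The covariance of any Lipschitz response with $E$ lies in $\operatorname{ran}C$. In infinite dimension these subspaces can meet only at zero, even if both are dense. Every observed covariance then splits uniquely into a confounded part and a causal part. We show that this splitting can be iterated until it determines all interventional distributions.

Our contributions are the following.

- We prove that *Causal Transversality* identifies the graph and all interventional distributions under nonadditive hidden confounding (Theorem 1). The causal ordering may even vary between subjects.
- We show that the condition is sharp (Theorem 2), and that it obeys a zero–one law for random mechanisms (Theorem 3).
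- We characterize unconfounded regressions by their regularity (Theorem 4), prove consistency (Theorem 5), and find the minimax risk of average effects for every pair of covariances (Theorem 6).

## 2 RELATED WORK

**Functional causal discovery.** Additive noise identifiability was developed for scalars by Hoyer et al. (2008) and Peters et al. (2014), and for vectors by Göbler et al. (2025). Functional results use non-Gaussianity (Zhou et al., 2023; Yang et al., 2024), nonlinearity (Lee & Li, 2022; Anonymous, 2026), or an ordering of conditional covariances (Li & Tan, 2026). All of these assume independent errors. Confounded functional treatments have been handled with instruments (Florens & Van Bellegem, 2015; Li et al., 2026) or proxies (Long & Zhang, 2026).

**Confounding of multivariate causes.** Wang & Blei (2019) and Ranganath & Perotte (2018) reconstruct a confounder from many treatments. D'Amour (2019) showed that a factor structure does not in general identify effects nonparametrically. Positive results use sparse linear effects (Ćevid et al., 2020), pervasive confounding (Agrawal et al., 2023), or a discrete confounder with piecewise affine mechanisms (Burauel et al., 2024). The closest result is the null treatments theorem of Miao et al. (2023), which leaves the outcome model unrestricted. It requires a known causal direction, a confounder of known dimension, a completeness condition, and no effect from at least half of the confounded treatments.

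**Geometry and ill-posedness.** Disjoint operator ranges go back to von Neumann (see Fillmore & Williams, 1971). A range condition also governs perfect classification of curves (Delaigle & Hall, 2012). Paciorek (2010) reduces spatial confounding by separating scales, and Janzing & Schölkopf (2018) detect linear confounding through generic orientation. Kilbertus et al. (2018) argue informally that causal problems are stable while anticausal ones need not be. Theorem 4 gives an exact form of that principle.

To our knowledge, no earlier result identifies a functional graph and its interventional distributions from observational data under confounding of this generality.

## 3 CAUSAL TRANSVERSALITY

Let $\mathcal V=\{1,\dots,p\}$, and let $H_1,\dots,H_p$ be real separable Hilbert spaces, such as $L^2[0,1]$ or $\mathbb R$. Write $H_A=\bigoplus_{j\in A}H_j$ and $H=H_{\mathcal V}$. Ranges of operators are never replaced by their closures.

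**Definition 1.** *A confounded functional model is a system*

$$X_j=F_j(X,U)+E_j,\qquad j\in\mathcal V, \tag{1}$$

*in which only $X$ is observed and the following hold.*

1. *$U$ takes values in a Polish space, $E_j\sim N(0,C_j)$, and $U,E_1,\dots,E_p$ are independent.*
2. *$F=(F_j)_j$ is Borel and $L$-Lipschitz in $x$, and $\mathbb E\,e^{c\|F(0,U)\|}<\infty$ for some $c>0$.*
3. *For each $u$ there is a DAG $\mathcal G_u$ such that $F_j(\cdot,u)$ depends only on the parents of $j$ in $\mathcal G_u$.*

We allow $C_j=0$. Such a node may have nonadditive, non-Gaussian noise, carried by $U$.

The *interventional distribution* $P^{\mathrm{do}(x_A)}$ is the law of the solution when the equations for $j\in A$ are replaced by $X_j=x_j$. The *causal graph* $\mathcal G_0$ contains $k\to j$ if the law of $X_j$ under $\mathrm{do}(x_{\mathcal V\setminus j})$ varies with $x_k$. When $U$ is absent or enters additively, this says that $F_j$ depends on $x_k$.

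The *signal* of node $j$ is $S_j=F_j(X,U)$, and $\Sigma_j$ denotes its covariance. By acyclicity, $S_j$ is a function of $U$ and the other noises. It is therefore independent of $E_j$, and

$$\operatorname{Cov}(X_j)=\Sigma_j+C_j. \tag{2}$$

**Definition 2.** *Node $j$ is transversal if $C_j$ is injective and*

$$\operatorname{ran}\Sigma_j^{1/2}\cap\operatorname{ran}C_j=\{0\}. \tag{3}$$

**Remark 1.** In finite dimension, transversality forces $\Sigma_j=0$. The same is true under CPS, where $\Sigma_j$ and $C_j$ share an eigenbasis. Our setting is thus complementary to CPS, and no fixed truncation to finitely many scores captures it.

**Theorem 1.** *Let two confounded functional models have the same law of $X$. Let $A$ be a set of nodes that are transversal in the first model. For each $j\in A$, suppose that either the signal is bounded in both models or $C_j$ is the same in both. Then the models have the same $P^{\mathrm{do}(x_B)}$ for every $B\subseteq A$ and every $x_B\in H_B$.*

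*In particular, if $A=\mathcal V$, they have the same causal graph and the same interventional distributions.*

The second model may use a different ordering and a different hidden space. Its transversality is not assumed. For bounded signals, the marginal law of $X_j$ determines $C_j$ and $\Sigma_j$, so (3) is a property of the observed distribution.

The proof compares the two joint laws of $(X,S_A)$. Their difference has zero $X$-marginal. If its moments in $S_A$ vanish at one degree, its moments at the next degree lie in both ranges in (3), and so vanish too. This identifies the joint law of the data and the unobserved noise $E_A$. Conditioning on that noise then substitutes for an experiment. Appendices A.1 and A.2 give the details.

**Remark 2.** Some way to tell signal from noise is necessary. There are independent Gaussian $S,E$ with injective covariances whose square roots have disjoint ranges (Fillmore & Williams, 1971). For $X_1=S+E$, the outcome $\langle a,S\rangle=\langle a,X_1-E\rangle$ is unaffected by $X_1$ if $S$ is the hidden cause, and affected if $E$ is. Boundedness excludes this exchange. So does the weaker requirement that no projection of the signal have a nondegenerate Gaussian convolution factor.

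The next result shows that (3) is the weakest sufficient condition expressible through $(\Sigma_j,C_j)$.

**Theorem 2.** *Let $C$ be an injective covariance. Let $S=S^0+CT$, where $S^0,T$ are independent and bounded and $T$ is nonconstant. There are two bivariate models with bounded mechanisms, equal noise covariances and equal observational laws, such that:*

- *in both, node 1 has signal $S$ and noise covariance $C$;*
- *in the first, $X_1$ has no effect on $X_2$;*
- *in the second, $\mathbb E[X_2\mid\mathrm{do}(x_1)]$ is nonconstant.*

*Every covariance $\Sigma$ with $\operatorname{ran}\Sigma^{1/2}\cap\operatorname{ran}C\ne\{0\}$ is the covariance of such a signal.*

Theorem 2 applies to every nonconstant bounded signal in finite dimension. It also applies to every such signal with independent scores in the eigenbasis of $C$, as under CPS.

We next ask how often transversality holds. Fix a DAG and the mechanisms upstream of $j$. Let $C_j$ be injective with eigenpairs $(\lambda_\ell,\phi_\ell)_{\ell\ge1}$, and draw

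$$F_j(x,u)=\sum_{\ell\ge1}\gamma_\ell\, f_\ell(x_{\mathrm{PA}(j)},u)\,\phi_\ell,\qquad \sum_\ell\gamma_\ell^2<\infty. \tag{4}$$

Here the $f_\ell$ are i.i.d. jointly measurable random functions, bounded by 1 and 1-Lipschitz in $x$. They are drawn once and shared by all subjects. Unlike in CPS, each score may depend on the entire parent curves.

**Theorem 3.** *If $\sum_\ell\gamma_\ell^2/\lambda_\ell^2=\infty$, node $j$ is transversal for almost every draw of (4). If the sum is finite, every draw with nonconstant signal satisfies the hypothesis of Theorem 2.*

For noise standard deviations $\ell^{-a}$ and signal amplitudes $\gamma_\ell=\ell^{-b}$, the condition reads $b\le 2a+\tfrac12$. It covers signals as smooth as the noise, and signals up to about twice as smooth.

When $a+\tfrac12<b\le2a+\tfrac12$, the signal lies in the Cameron–Martin space $\operatorname{ran}C_j^{1/2}$. All conditional laws of $X_j$ given its causes are then mutually absolutely continuous, so no nonconstant function of those causes can be recovered from $X_j$. Identification therefore does not rest on reconstructing the confounder.

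## 4 TRANSVERSALITY FOR FUNCTIONAL DAG LEARNING

### 4.1 REGRESSION AND CAUSAL ORDERING

The following result needs neither bounded signals nor known noise covariances.

**Theorem 4.** *Let the nodes in $A$ be transversal, and let $\varphi:H\to\mathbb R$ be bounded and Lipschitz. If $\mathbb E[\varphi(X)\mid X_A]=g(X_A)$ almost surely for a bounded Lipschitz $g$, then*

$$g(x_A)=\mathbb E[\varphi(X)\mid\mathrm{do}(x_A)]\qquad\text{for every }x_A. \tag{5}$$

The right side of (5) is always bounded and Lipschitz. Hence the regression equals the causal response if and only if it has a Lipschitz version. Bias from confounding and bias from reverse causation both destroy this regularity.

**Corollary 1.** *Suppose that $F$ does not depend on $U$ and all nodes are transversal. Suppose the law of $X$ is also generated on a DAG $\mathcal G'$ by equations $X_j=G_j(X_{\mathrm{PA}'(j)},N_j)$, with independent $N_j$ and with $G_j$ uniformly Lipschitz in the parents. Then $\mathcal G_0\subseteq\mathcal G'$.*

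The true model may be linear and Gaussian, and the competing model need not have additive or Gaussian noise. In finite dimension, by contrast, a nondegenerate Gaussian law has a linear representation in every ordering.

### 4.2 CONSISTENT ESTIMATION

Let $\mathfrak M(\rho,L)$ be the class of models with $\sup\|F\|\le\rho$ and Lipschitz constant $L$. Their graphs, hidden variables and noise covariances are unrestricted.

**Theorem 5.** *Let $\mathcal M_n,\mathcal M\in\mathfrak M(\rho,L)$, and let the nodes in $A$ be transversal in $\mathcal M$. If the observational laws converge weakly, $P_n\Rightarrow P$, then $P_n^{\mathrm{do}(x_A)}\Rightarrow P^{\mathrm{do}(x_A)}$ for every $x_A$.*

The approximating models need not be transversal, so it suffices to fit the observed distribution within the class. Let $d$ be the bounded Lipschitz metric and $\hat P_n$ the empirical law of $n$ i.i.d. observations. Choose $\hat{\mathcal M}_n\in\mathfrak M(\rho,L)$ whose observational law minimizes $d(\cdot,\hat P_n)$ to within $1/n$.

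To select edges, fix a dense sequence $(x^m,y^m)$ among the pairs in $H_{\mathcal V\setminus j}$ that agree outside coordinate $k$. Set

$$\Delta_{kj}=\sum_m2^{-m}\,d\Big(P_{X_j}^{\mathrm{do}(x^m)},P_{X_j}^{\mathrm{do}(y^m)}\Big).$$

By continuity, $\Delta_{kj}>0$ exactly when $k\to j$. Let $\hat\Delta_{kj}$ be its value in $\hat{\mathcal M}_n$.

**Corollary 2.** *Suppose that the true model lies in $\mathfrak M(\rho,L)$ and all its nodes are transversal. Almost surely, every interventional distribution of $\hat{\mathcal M}_n$ converges weakly to the true one. Thresholding $\hat\Delta_{kj}$ at any fixed positive level below the smallest nonzero $\Delta_{kj}$ recovers $\mathcal G_0$ for all large $n$.*

### 4.3 SAMPLE COMPLEXITY OF AVERAGE EFFECTS

Consider one curve $X=S+E$ with centered signal $S=S(U)$, and an outcome $Y=G(X,U)$ with $|G|\le1$ and $G$ 1-Lipschitz in $x$. After rescaling, this covers the effect of one node on any bounded Lipschitz feature of (1), because the other noises can be absorbed into $U$.

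Let $C$ be injective with $\|C\|\le1$. By Lemma 1 below, $\mathbb E[YE]=C\theta$ for a unique $\theta$, and $\|\theta\|\le1$. For differentiable $G$, $\theta=\mathbb E\nabla_xG(X,U)$. The *average effect* in direction $h$ is $\tau=\langle\theta,h\rangle$. Define

$$\omega_n^2(h)=\inf_w\Big\{\|Cw-h\|^2+\langle w,\Sigma w\rangle+\tfrac1n\langle w,Cw\rangle\Big\}. \tag{6}$$

**Theorem 6.** *For every $C,\Sigma,h,n$, with the supremum over all such models having covariances $C$ and $\Sigma$,*

$$\tfrac1{30}\,\omega_n^2(h)\le\inf_{\hat\tau}\sup\mathbb E(\hat\tau-\tau)^2\le3\,\omega_n^2(h). \tag{7}$$

*Moreover, $\omega_n(h)\to0$ if and only if $h$ is orthogonal to $\{\beta:C\beta\in\operatorname{ran}\Sigma^{1/2}\}$. This holds for all $h$ exactly when $X$ is transversal.*

The upper bound uses $\hat\tau=n^{-1}\sum_iY_i\langle w,X_i\rangle$. The score $\langle w,X\rangle$ acts as an instrument taken from the curve itself. The three terms in (6) measure its error of direction, its contamination by the signal, and its sampling variance.

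## 5 EXAMPLES

**Smooth noise and a quiet interval.** On $L^2[0,1]$, let the noise kernel be $e^{-(s-t)^2}$. Then $C$ is injective and its range consists of real analytic functions. If the signal vanishes on a fixed interval, so does every element of $\operatorname{ran}\Sigma^{1/2}$, and (3) holds. The interval need not be known.

**Brownian noise and spline signals.** For Brownian noise, each $f\in\operatorname{ran}C$ is continuously differentiable with $f(0)=f'(1)=0$. No nonzero linear spline has these properties. Thus every mechanism whose outputs are linear splines on a fixed finite set of knots is transversal.

**Phase transition.** Let $\lambda_\ell=\ell^{-2a}$ and $\Sigma=v\otimes v$ with $v=\sum_\ell\ell^{-b}\phi_\ell$, where $a,b>\frac12$. Substituting $w=\frac n{n+1}\phi_1+z$ in (6) and minimizing over $z$ gives

$$\omega_n^2(\phi_1)=\frac1{n+1}+\Big(\frac n{n+1}\Big)^2\frac1{1+Q_n},\qquad Q_n=\sum_\ell\frac{\ell^{-2b}}{\ell^{-4a}+\ell^{-2a}/n}.$$

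Splitting the sum at $\ell=n^{1/(2a)}$ gives Table 1.

Table 1: Minimax squared error for the average effect of the first score.

| Signal smoothness | Order of the risk |
|---|---|
| $b\le a+\frac12$ | $n^{-1}$ |
| $a+\frac12<b<2a+\frac12$ | $n^{-(4a-2b+1)/(2a)}$ |
| $b=2a+\frac12$ | $1/\log n$ |
| $b>2a+\frac12$ | $1$ |

## 6 CONCLUSION

When signal and noise are transversal, observed curves determine their causal graph and their response to every intervention, despite hidden confounding. The condition is sharp at the level of covariances and holds almost surely for a broad family of random mechanisms.

The result depends on Lipschitz mechanisms and on additive Gaussian private noise at the intervened nodes. The estimator of Section 4.2 comes with neither a rate nor an efficient algorithm, and the rates of Section 4.3 take the two covariances as known. An efficient procedure that adapts to them remains open.

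## A PROOFS

### A.1 THREE LEMMAS

We use the following standard facts about Gaussian measures on separable Hilbert spaces (Bogachev, 1998).

- The norm has all exponential moments under $N(0,C)$. The measure has full support if $C$ is injective.
- The density of $N(Cv,C)$ with respect to $N(0,C)$ is $\exp(\langle v,x\rangle-\langle v,Cv\rangle/2)$. This is the Cameron–Martin formula.
- A weak limit of centered Gaussian measures is centered Gaussian, and the covariances converge in norm.

We also use the range criterion of Douglas (1966). For a bounded operator $T$, one has $w=Ty$ for some $\|y\|\le c$ if and only if $|\langle w,v\rangle|\le c\|T^*v\|$ for all $v$.

For $B\subseteq\mathcal V$, let $\Phi^B(e,u)$ be the unique solution of

$$x_j=e_j\quad(j\in B),\qquad x_j=F_j(x,u)+e_j\quad(j\notin B).$$

By acyclicity, $p$ iterations of these equations from zero reach the solution. Hence $\Phi^B$ is Borel and $\Lambda$-Lipschitz in $e$, where $\Lambda=\sum_{i=0}^{p-1}L^i$. Write $\Phi=\Phi^\emptyset$. Since $\Phi(-F(0,u),u)=0$, we have $\|X\|\le\Lambda\|E+F(0,U)\|$. Thus $\|X\|+\|S\|$ has a finite exponential moment.

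**Lemma 1.** *Let $R=R(E,U)$ be real and square integrable.*

*(a) $\mathbb E[R(S_j-\mathbb ES_j)]\in\operatorname{ran}\Sigma_j^{1/2}$, and every element of that range has this form.*

*(b) Suppose $|R(e+h,u)-R(e,u)|\le\|h\|N(e,u)$ for $\|h\|\le1$, with $N(E,U)$ integrable. Then*

$$|\mathbb E[R\langle v,E_j\rangle]|\le\mathbb E[N]\,\|C_jv\|\quad\text{for all }v, \tag{8}$$

*and hence $\mathbb E[RE_j]\in\operatorname{ran}C_j$.*

*Proof.* (a) The operator $T:R\mapsto\mathbb E[R(S_j-\mathbb ES_j)]$ satisfies $\|T^*v\|=\|\Sigma_j^{1/2}v\|$. Apply the range criterion. This argument works for any square integrable random element in place of $S_j$.

(b) This is Gaussian integration by parts. Shifting coordinate $j$ gives

$$\mathbb E\,R(E+tC_jv,U)=\mathbb E\big[R\,e^{t\langle v,E_j\rangle-t^2\langle v,C_jv\rangle/2}\big].$$

The right side has derivative $\mathbb E[R\langle v,E_j\rangle]$ at $t=0$. For small $t$, the left side differs from $\mathbb ER$ by at most $|t|\,\|C_jv\|\,\mathbb EN$. ∎

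A *monomial* of degree $k$ is a product of $k$ functions of the form $s\mapsto\langle v,s_j\rangle$ with $j\in A$. A *test function* is $\Psi(x,s)=\psi(x)q(s)$, where $\psi$ is bounded Lipschitz and $q$ is a monomial.

Both $X$ and $S$ are Lipschitz functions of $E$. Therefore $R=\Psi(X,S_A)$ satisfies Lemma 1(b) with $N=c_\Psi(1+\|S_A\|)^k$.

**Lemma 2.** *Let $A\subseteq D\subseteq\mathcal V$. For $j\in A$, let $(\Sigma_j,C_j)$ satisfy (3) and let $m_j\in H_j$. Let $\nu$ be a finite signed measure on $H_D\times H_A$ with $\int e^{c(\|x\|+\|s\|)}d|\nu|<\infty$ for some $c>0$. Suppose that the $x$-marginal of $\nu$ is zero, and that for all test functions $\Psi$ and all $j\in A$,*

$$\int\Psi\cdot(x_j-s_j)\,d\nu\in\operatorname{ran}C_j,\qquad\int\Psi\cdot(s_j-m_j)\,d\nu\in\operatorname{ran}\Sigma_j^{1/2}. \tag{9}$$

*Then $\nu=0$.*

*Proof.* We show by induction on the degree that $q\nu$ has zero $x$-marginal for every monomial $q$. Degree zero is the hypothesis.

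Suppose the claim holds for $q$, and let $\Psi=\psi q$. Then $\int\Psi\,d\nu=0$ and $\int\Psi\,x_j\,d\nu=0$. Consequently

$$\int\Psi\,s_j\,d\nu=-\int\Psi\cdot(x_j-s_j)\,d\nu=\int\Psi\cdot(s_j-m_j)\,d\nu.$$

By (9) this vector lies in both ranges, so it is zero by (3). Bounded Lipschitz functions determine finite signed measures. The claim therefore holds for $q(s)\langle v,s_j\rangle$, which completes the induction.

Now fix $a\in H_D$ and $v\in H_A$. The function

$$t\longmapsto\int e^{i\langle a,x\rangle+it\langle v,s\rangle}\,d\nu$$

is holomorphic in a strip around the real axis. All its derivatives vanish at zero, so it vanishes at $t=1$. Thus $\nu$ has zero Fourier transform. ∎

The last lemma turns knowledge of the noise into interventions without reference to an ordering. It is a form of the control variable argument (Imbens & Newey, 2009).

Fix $A$. For $B\subseteq A$ and $e\in H_A$, let $K_e^B$ be the law of $\Phi^B((e,E_{\mathcal V\setminus A}),U)$, and write $K\psi=\int\psi\,dK$. Then $K_e^\emptyset$ is a conditional law of $X$ given $E_A=e$, and $K_e^A=P^{\mathrm{do}(e)}$. For bounded Lipschitz $\psi$, the map $e\mapsto K_e^B\psi$ has Lipschitz constant at most $\Lambda\operatorname{Lip}(\psi)$.

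Fix $j\in A\setminus B$, $e\in H_A$ and $\varepsilon>0$, and take a dense sequence $(d_m)$ in $H_j$. Normalize the functions $2^{-m}(\varepsilon-\|z-d_m\|)_+$ to obtain a continuous partition of unity $(\chi_m)$. Let $e^m$ be $e$ with $e_j$ replaced by $e_j-d_m$, and put $\eta_m(x)=\chi_m(x_j-e_j+d_m)$. None of these objects depends on the model.

**Lemma 3.** *We have $\sum_mK_{e^m}^B\eta_m=1$. For every bounded Lipschitz $\psi$,*

$$\Big|K_e^{B\cup\{j\}}\psi-\sum_mK_{e^m}^B(\eta_m\psi)\Big|\le\Lambda\varepsilon\operatorname{Lip}(\psi). \tag{10}$$

*Proof.* Put $X(e)=\Phi^B((e,E_{\mathcal V\setminus A}),U)$ and $Z=X_j(e)-e_j$. Since $\mathcal G_U$ is acyclic, $Z$ does not depend on $e_j$. Therefore $\eta_m(X(e^m))=\chi_m(Z)$, which gives the first assertion.

Let $e^*$ be $e$ with $e_j$ replaced by $e_j-Z$. The $j$-th coordinate of $X(e^*)$ equals $e_j$, and all the other equations are unchanged. Hence $X(e^*)$ has law $K_e^{B\cup\{j\}}$. The difference in (10) is thus

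$$\mathbb E\sum_m\chi_m(Z)\big[\psi(X(e^*))-\psi(X(e^m))\big].$$

Whenever $\chi_m(Z)>0$, we have $\|e^*-e^m\|\le\varepsilon$. This gives (10). ∎

### A.2 PROOF OF THEOREM 1

The hypotheses pass to subsets of $A$, so it suffices to treat $B=A$. Primes denote the second model.

*Step 1: the covariances agree.* Let $j\in A$ and suppose $\langle v,C_jv\rangle>\langle v,C_j'v\rangle$. The variables $\langle v,S_j+E_j\rangle$ and $\langle v,S_j'+E_j'\rangle$ have the same law. Divide their characteristic functions by that of $\langle v,E_j'\rangle$. It follows that $\langle v,S_j'\rangle$ is distributed as $\langle v,S_j\rangle$ plus an independent nondegenerate normal variable. This is impossible if $S_j'$ is bounded.

By symmetry, $C_j=C_j'$ under either hypothesis of the theorem. Equation (2) gives $\Sigma_j=\Sigma_j'$. Both signals have mean $m_j=\mathbb EX_j$.

*Step 2: the joint laws of data and noise agree.* Let $\nu$ be the law of $(X,S_A)$ minus the law of $(X',S_A')$. It has an exponential moment and zero $x$-marginal. By Lemma 1 and Step 1, each of the two laws satisfies (9) with the same linear subspaces. So does $\nu$, and Lemma 2 gives $\nu=0$. Since $E_A=X_A-S_A$, the pairs $(X,E_A)$ and $(X',E_A')$ have the same law.

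*Step 3: the interventions agree.* For bounded Lipschitz $\psi$, Step 2 shows that $K_e^\emptyset\psi$ is the same in both models for almost every $e$. Both functions of $e$ are continuous and $E_A$ has full support, so this holds for every $e$.

Suppose $K^B_e$ is the same in both models for all $e$. Then so is the sum in (10). Letting $\varepsilon\to0$ shows that $K_e^{B\cup\{j\}}$ is the same. By induction, the models have the same $K_e^A=P^{\mathrm{do}(e)}$.

When $A=\mathcal V$, the causal graphs agree because they are defined by these distributions. ∎

### A.3 PROOF OF THEOREM 2

Choose $a$ such that $\langle a,T\rangle$ is nonconstant and bounded by $\frac12$ in absolute value. By the Cameron–Martin formula, the law of $T$ given $CT+E_1=y$ is

$$\pi_y(dt)\propto e^{\langle t,y\rangle-\langle t,Ct\rangle/2}P_T(dt).$$

Put $g(y)=\int\langle a,t\rangle\,\pi_y(dt)$. Its derivative in direction $h$ is $\operatorname{Cov}_{\pi_y}(\langle a,t\rangle,\langle h,t\rangle)$. Since $T$ is bounded, $g$ is Lipschitz. Since $\pi_y$ is equivalent to $P_T$, $g$ is strictly increasing in direction $a$.

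For $|r|\le\frac12$, let $Q(r,\cdot)$ be the quantile function of the density $1+r(2z-1)$ on $[0,1]$. This density has mean $\frac12+\frac r6$, and implicit differentiation gives $|\partial_rQ|\le\frac12$.

Let $W$ be an independent uniform variable and set $U=(S^0,T,W)$. In both models, put $X_1=S+E_1$, $H_2=\mathbb R$ and $C_2=0$. Define the two outcomes by

$$X_2=Q(\langle a,T\rangle,W),\qquad X_2'=Q\big(g(X_1-S^0),W\big).$$

The density is affine in $r$. Given $(X_1,S^0)$, both outcomes therefore have density $1+g(X_1-S^0)(2z-1)$, so the observational laws agree. The first outcome does not respond to $X_1$. The second has interventional mean $\frac12+\frac16\mathbb E\,g(x_1-S^0)$, which is strictly increasing in direction $a$.

For the last assertion, choose $v=C\beta=\Sigma^{1/2}y\neq0$ with $\|y\|\le1$. Then $\Sigma-v\otimes v=\Sigma^{1/2}(I-y\otimes y)\Sigma^{1/2}$ is a covariance. Let $(\mu_k,\psi_k)_{k\ge1}$ be its eigenpairs. With independent random signs $\xi_0,\xi_1,\dots$, take $T=\xi_0\beta$ and $S^0=\sum_k\sqrt{\mu_k}\,\xi_k\psi_k$. Both are bounded, and $S^0+CT$ has covariance $\Sigma$. ∎

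### A.4 PROOF OF THEOREM 3

Let $\mu$ be the law of $(X_{\mathrm{PA}(j)},U)$, and put $z_\ell=f_\ell-\int f_\ell\,d\mu$. The $z_\ell$ are i.i.d. elements of the unit ball of the separable space $L^2(\mu)$. In this proof, expectations refer to the draw of the mechanism. Let $\Gamma=\mathbb E[z_1\otimes z_1]$.

Suppose the series diverges. Put $c_\ell=\min(1,\gamma_\ell^2/\lambda_\ell^2)$ and $t_N=\sum_{\ell\le N}c_\ell$, so that $t_N\to\infty$. The operators $\Gamma_N=t_N^{-1}\sum_{\ell\le N}c_\ell\,z_\ell\otimes z_\ell$ satisfy

$$\mathbb E\|\Gamma_N-\Gamma\|_{\mathrm{HS}}^2\le t_N^{-2}\sum_{\ell\le N}c_\ell^2\le t_N^{-1}.$$

Thus $\Gamma_N\to\Gamma$ almost surely along a subsequence. Also, almost surely every $z_\ell$ is orthogonal to $\ker\Gamma$. Fix a draw with both properties.

By Lemma 1(a), each $w\in\operatorname{ran}\Sigma_j^{1/2}$ has the form $\sum_\ell\gamma_\ell\langle z_\ell,r\rangle\phi_\ell$ with $r\in L^2(\mu)$. If also $w\in\operatorname{ran}C_j$, then

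$$\sum_\ell c_\ell\langle z_\ell,r\rangle^2\le\|C_j^{-1}w\|^2<\infty.$$

Hence $\langle r,\Gamma_Nr\rangle\to0$, so $r\in\ker\Gamma$ and $w=0$.

If the series converges, then $T=C_j^{-1}S_j$ exists and $\|T\|^2\le\sum_\ell\gamma_\ell^2/\lambda_\ell^2$. Take $S^0=0$ in Theorem 2. ∎

### A.5 PROOFS OF THEOREM 4 AND COROLLARY 1

*Proof of Theorem 4.* Put $r(x)=\varphi(x)-g(x_A)$, and define a signed measure on $H_A\times H_A$ by

$$\nu(\cdot)=\mathbb E\big[r(X)\mathbf 1\{(X_A,S_A)\in\cdot\}\big].$$

Its $x$-marginal is zero because $\mathbb E[r(X)\mid X_A]=0$. Lemma 1, applied to $r(X)\Psi(X_A,S_A)$, gives (9). Lemma 2 with $D=A$ then gives $\nu=0$, that is, $\mathbb E[r(X)\mid X_A,E_A]=0$.

We claim that $rK_e^B$ has zero $x_A$-marginal for all $e$ and all $B\subseteq A$. Let $\psi$ be a bounded Lipschitz function of $x_A$. For $B=\emptyset$, we have $K_e^\emptyset(r\psi)=0$ for almost every $e$, and hence for every $e$ by continuity and full support.

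If the claim holds for $B$, apply (10) to $r\psi$. Each term of the sum vanishes, because $\eta_m\psi$ is a function of $x_A$. Letting $\varepsilon\to0$ proves the claim for $B\cup\{j\}$. Finally, $K_e^Ar=0$ is (5). ∎

*Proof of Corollary 1.* Let $k$ be a sink of $\mathcal G'$, and put $A=\mathcal V\setminus k$. For bounded Lipschitz $\varphi$, the regression of $\varphi(X_k)$ on $X_A$ is the bounded Lipschitz function $\mathbb E\varphi(G_k(x_{\mathrm{PA}'(k)},N_k))$. By Theorem 4, $G_k(x_{\mathrm{PA}'(k)},N_k)$ has law $N(F_k(x),C_k)$ for every $x$. Therefore $\mathrm{PA}(k)\subseteq\mathrm{PA}'(k)$, and $E_k$ is independent of $X_A$.

Suppose $k$ has a child in $\mathcal G_0$. Let $j$ be its first child in a topological ordering, and let $D$ be the set of nondescendants of $k$, excluding $k$. Then $D$ contains $\mathrm{PA}(k)$ and $\mathrm{PA}(j)\setminus k$. Consequently

$$F_j\big(X_D,F_k(X_D)+E_k\big)=\mathbb E[X_j\mid X_D,E_k]=\mathbb E[X_j\mid X_D].$$

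The map $\Phi$ is a homeomorphism, so $X$ has full support. By continuity, $F_j$ does not depend on $x_k$, a contradiction. Thus $k$ is a sink of both graphs. Delete it and apply induction on $p$. ∎

### A.6 PROOFS OF THEOREM 5 AND COROLLARY 2

*Proof of Theorem 5.* Let $X^n,S^n,E^n$ belong to $\mathcal M_n$.

*Step 1: tightness.* Choose a compact set $J$ with $\mathbb P(X_j^n\in J)\ge1-\delta$ for all $n$. By independence of $S_j^n$ and $E_j^n$, some translate of $J$ contains $E_j^n$ with probability at least $1-\delta$. The difference of two independent copies of $E_j^n$ has the law of $\sqrt2E_j^n$. Hence $E_j^n$ lies in the compact set $(J-J)/\sqrt2$ with probability at least $1-2\delta$. Thus $(X^n,E_A^n)$ is tight.

*Step 2: the limit.* Let $(\tilde X,\tilde E_A)$ be a subsequential weak limit, and put $\tilde S_j=\tilde X_j-\tilde E_j$. Then $\tilde X\sim P$, the variable $\tilde E_j$ is centered Gaussian, and $\tilde S_j$ is bounded and independent of $\tilde E_j$. By Step 1 of Appendix A.2, their covariances are $C_j$ and $\Sigma_j$.

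For a test function $\Psi$, boundedness of the mechanisms and (8) give

$$\big|\mathbb E[\Psi(X^n,S_A^n)\langle v,E_j^n\rangle]\big|\le c_\Psi\|C_j^nv\|,$$

with $c_\Psi$ independent of $n$ and $v$. For fixed $v$, the integrands converge in law along the subsequence and are bounded in $L^2$. The inequality therefore passes to the limit, with $C_j$ on the right.

Together with Lemma 1(a), this shows that the law of $(\tilde X,\tilde S_A)$ satisfies (9). Lemma 2, applied to its difference from the law of $(X,S_A)$, shows that the two are equal. Hence $(X^n,E_A^n)\Rightarrow(X,E_A)$.

*Step 3: conditioning on the noise.* Fix $e$. Let $\kappa\ge0$ be bounded, continuous, positive at $e$, and zero outside the $\varepsilon$-ball around $e$. Full support gives $\mathbb E\kappa(E_A)>0$. For bounded Lipschitz $\psi$, the ratio

$$\mathbb E[\psi(X^n)\kappa(E_A^n)]\,/\,\mathbb E\kappa(E_A^n)$$

is within $\Lambda\varepsilon\operatorname{Lip}(\psi)$ of $K_e^{\emptyset,n}\psi$. It converges to the corresponding ratio for $\mathcal M$, which is equally close to $K_e^\emptyset\psi$. Letting $\varepsilon\to0$ gives $K_e^{\emptyset,n}\Rightarrow K_e^\emptyset$.

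*Step 4: interventions.* Suppose $K_e^{B,n}\Rightarrow K_e^B$ for all $e$. Each term of the sum in (10) converges, and is bounded by $\|\psi\|_\infty K_{e^m}^{B,n}\eta_m$. The weights $K_{e^m}^{B,n}\eta_m$ converge for each $m$. They sum to one, as do their limits, so they converge in $\ell^1$ by Scheffé's lemma. Hence the sum in (10) converges. Letting $\varepsilon\to0$ proves convergence for $B\cup\{j\}$, and induction reaches $B=A$. ∎

*Proof of Corollary 2.* The fitted observational law is within $2d(\hat P_n,P)+1/n$ of $P$. This tends to zero almost surely, since empirical measures on a separable metric space converge weakly. Theorem 5 applies on that event. Dominated convergence then gives $\hat\Delta_{kj}\to\Delta_{kj}$. ∎

### A.7 PROOF OF THEOREM 6

*Upper bound.* The estimator $n^{-1}\sum_iY_i\langle w,X_i\rangle$ has bias

$$\langle\theta,Cw-h\rangle+\mathbb E[Y\langle w,S\rangle].$$

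Its square is at most $2\|Cw-h\|^2+2\langle w,\Sigma w\rangle$. The variance is at most $\langle w,(C+\Sigma)w\rangle/n$. Add the two bounds and take the infimum over $w$.

*Lower bound.* We use duality and two hypotheses, as in Donoho (1994). Assume $\omega_n=\omega_n(h)>0$. This number is the distance from $(h,0,0)$ to the subspace $\{(Cw,\Sigma^{1/2}w,n^{-1/2}C^{1/2}w)\}$. Hence there is a unit vector $(\beta_1,\beta_2,\beta_3)$ with

$$\langle\beta_1,h\rangle=\omega_n,\qquad C\beta_1+\Sigma^{1/2}\beta_2=-n^{-1/2}C^{1/2}\beta_3. \tag{11}$$

Take $(S,\zeta)$ centered and jointly Gaussian, with $\operatorname{Cov}S=\Sigma$, $\mathbb E[\zeta S]=\Sigma^{1/2}\beta_2$ and $\mathbb E\zeta^2=\|\beta_2\|^2$. Let $W$ be an independent standard normal variable, and set $U=(S,\zeta,W)$. Define

$$Z=\langle\beta_1,X-S\rangle+\zeta,\qquad Y_\pm=\sin(W\pm Z/2).$$

Both outcomes belong to the class, and $\mathbb EZ^2\le1$. Their average effects are $\pm\tau_0$, where

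$$\tau_0=\tfrac12\omega_n\,\mathbb E\cos(W+Z/2)\ge\tfrac12e^{-5/8}\omega_n.$$

By (11), $|\mathbb E[Z\langle w,X\rangle]|\le n^{-1/2}\|\langle w,X\rangle\|_{L^2}$ for all $w$. Since $(Z,X)$ is Gaussian, it follows that $\mathbb E\big[\mathbb E[Z\mid X]^2\big]\le1/n$.

Given $X$, the variables $W\pm Z/2$ are normal with a common variance of at least one, and their means differ by $\mathbb E[Z\mid X]$. By data processing, the Kullback–Leibler divergence between the two samples of size $n$ is at most $\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$.

Since $(t-\tau_0)^2+(t+\tau_0)^2\ge2\tau_0^2$ for all $t$, every estimator has average risk at least

$$\tfrac12\tau_0^2\ge\tfrac18e^{-5/4}\omega_n^2\ge\tfrac1{30}\omega_n^2.$$

*The limit.* As $n\to\infty$, $\omega_n(h)$ decreases to the distance from $(h,0)$ to $\{(Cw,\Sigma^{1/2}w)\}$. This distance is zero exactly when $\langle h,\beta_1\rangle=0$ for all $(\beta_1,\beta_2)$ with $C\beta_1+\Sigma^{1/2}\beta_2=0$. As $C$ is injective, this holds for every $h$ exactly when (3) holds. ∎
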